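\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.08in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Piv}{Piv}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title[Gaussian H\"older conditions and stochastic domination]{Stochastic domination under the improved H\"older and reverse H\"older conditions for Gaussian random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $X_1,\dots,X_m$ be jointly Gaussian standard vectors of arbitrary dimensions, with covariance matrix $C$. The comparisons $C\le\diag(p_iI)$ and $C\ge\diag(\delta_iI)$ characterize the improved H\"older inequality and its reverse. For $0<\delta_i\le1\le p_i$, we prove that together they are equivalent to a domination principle: arbitrary events, one determined by each $X_i$, are stochastically dominated by independent events whose probabilities are the $\mathrm{Beta}(p_i,\delta_i)$ quantiles of the original ones. In particular, if $\|C-I\|\le\eta<1$, the events lie between two independent families whose probabilities differ from theirs by at most $\eta$. These results come from an inequality for mixtures of Bernoulli measures, in which $\delta_i\le0$ is allowed. For a Gaussian family indexed by a finite measure space, the upper comparison alone is equivalent to the statement that every Cox process whose intensity is an integrable pointwise function of the family dominates an explicit Poisson process. For increasing events of nonnegatively correlated variables no lower comparison is needed, and a probability $q_i$ is replaced by $q_i^{1/p_i}$.
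\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,X_2$ be jointly Gaussian standard variables with correlation $\rho\in[0,1)$. Hypercontractivity and its reverse give, for events $A_i$ determined by $X_i$,
\[
 \bigl(\PP(A_1)\PP(A_2)\bigr)^{1/(1-\rho)}\le\PP(A_1\cap A_2)\le\bigl(\PP(A_1)\PP(A_2)\bigr)^{1/(1+\rho)}.
\]
Chen, Dafnis, and Paouris \cite{CDP} found the version for many vectors. Let $X_1,\dots,X_m$ be jointly Gaussian standard vectors with block covariance matrix $C$, and put $P=\diag(p_iI)$ and $D=\diag(\delta_iI)$. The condition $D\le C\le P$ is then equivalent to the validity, for positive functions, of
\begin{equation}\label{eq:cdp}
 \prod_i\bigl(\E f_i(X_i)^{\delta_i}\bigr)^{1/\delta_i}\le\E\prod_if_i(X_i)\le\prod_i\bigl(\E f_i(X_i)^{p_i}\bigr)^{1/p_i}.
\end{equation}
Li and Huang \cite{LH} treated a continuum of indices, following \cite{Barthe,CEM}, and determined the equality cases.

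For events, \eqref{eq:cdp} compares two quantities with their values for an independent family: the probability that all events occur, and the probability that none does. Percolation and renormalization arguments ask for more. One wants to compare the probability of \emph{every} increasing property of the set of occurring events, such as the existence of a crossing or a matching. By Strassen's theorem \cite{Strassen}, this means coupling that set inside a set with independent coordinates. The basic result of this kind is the theorem of Liggett, Schonmann, and Stacey \cite{LSS}, which needs a dependency graph of bounded degree or a corresponding bound on conditional probabilities.

We show that the hypothesis of \eqref{eq:cdp} already provides such a coupling. \emph{If $D\le C\le P$ and all $\delta_i>0$, then any events $A_i$ determined by $X_i$ are dominated by independent events of probabilities $y_i$, where}
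\begin{equation}\label{eq:intro-beta}
 \PP(A_i)=\frac1{B(p_i,\delta_i)}\int_0^{y_i}t^{p_i-1}(1-t)^{\delta_i-1}\,dt.
\end{equation}
Conversely, this domination for all events forces $D\le C\le P$. The events need not be monotone, convex, or symmetric. No decay or sign condition is placed on the correlations, and neither $m$ nor the dimensions enter \eqref{eq:intro-beta}. When $\|C-I\|\le\eta<1$, one has $y_i\le\PP(A_i)+\eta$. Even in that case the conditional probability of one event given the others can be arbitrarily close to $1$; see Example~\ref{ex:conditional}.

Domination beyond finite dependence is known for other special structures, including determinantal processes \cite{LyS} and measures with FKG-type properties \cite{LS}. For Gaussian fields, the closest results we know are product bounds \cite{KLS,CDP}, \cite[Lemma~3.2]{RS}, and decoupling inequalities for monotone events after a change of level \cite{Muirhead}. We are not aware of an earlier domination theorem for arbitrary events under a spectral hypothesis.

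The assumption $\delta_i>0$ excludes overlapping blocks, and for arbitrary events it cannot be dropped (Example~\ref{ex:lower}). Two substitutes hold under $C\le P$ alone. Domination persists after an independent thinning of the events. It also persists without thinning, with the sharp parameters $\PP(A_i)^{1/p_i}$, for increasing events of nonnegatively correlated variables. For functions of independent variables these statements are domination forms of Finner's inequality \cite{Finner}.

On a nonatomic parameter space, $C$ admits no positive lower bound \cite[Lemma~3.1]{LH}. The case $\delta_i=0$ of our inequality nevertheless has a continuous limit, in which the Bernoulli measures become point processes. It says that $P\ge C$ holds exactly when Cox processes driven by the Gaussian family dominate explicit Poisson processes. The continuous forward inequality of \cite{LH}, for functions bounded above and away from zero, is recovered from the probability of having no points. As an application, a log-Gaussian Cox process built on a stationary field with bounded spectral density dominates a homogeneous Poisson process, although its intensity is not bounded below. Broman \cite{Broman} had found the optimal Poisson minorant for an intensity driven by a two-state Markov chain.

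The proofs use Ornstein--Uhlenbeck interpolation for a nonlinear function of several semigroups, a scheme taken from \cite{CDP,Ledoux,MN}. The new ingredient concerns the function to which it is applied. Off the diagonal, the Hessian of the probability of an increasing event is a difference of two Gram matrices of pivotal sets. The comparison $C\le P$ controls the first, and $C\ge D$ controls the second. The two resulting diagonal terms add up to the logarithmic derivative of the beta density.

Section~2 states the results, and Section~3 contains the Hessian estimate. Sections~4 and~5 prove the main inequality, and Section~6 proves its converse. Nonnegative correlations and continuous parameters occupy Sections~7 and~8. Applications and examples are collected in Section~9.

\section{Notation and main results}

Let $H_1,\dots,H_m$ be nonzero closed subspaces of a Hilbert space of centered, jointly Gaussian real variables, and let $\mathcal F_i$ be the sigma-algebra generated by $H_i$. Fix real numbers $\delta_i\le1\le p_i$. We write $D\le C$ and $C\le P$ for the left and right inequalities in
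\begin{equation}\label{eq:riesz}
 \sum_i\delta_i\Var\xi_i\le\Var\Bigl(\sum_i\xi_i\Bigr)\le\sum_ip_i\Var\xi_i\qquad\text{for all }\xi_i\in H_i.
\end{equation}
If $H_i$ is spanned by the coordinates of a standard Gaussian vector $X_i$, these are the matrix comparisons of Section~1. Throughout, $G$ is a standard normal variable.

For $y\in[0,1]^m$, let $\pi_y$ be the product measure on $\{0,1\}^m$ with $\pi_y\{\omega_i=1\}=y_i$. A set $\cA\subset\{0,1\}^m$ is \emph{increasing} if $\omega\in\cA$ and $\omega'\ge\omega$ imply $\omega'\in\cA$. We write $\nu\preceq\nu'$ if $\nu(\cA)\le\nu'(\cA)$ for all increasing $\cA$.

For $\delta\le1\le p$, put
\[
 \beta_{p,\delta}(y)=\int_0^yt^{p-1}(1-t)^{\delta-1}\,dt .
\]
This is an increasing homeomorphism of $[0,1]$ onto $[0,\beta_{p,\delta}(1)]$. The right endpoint is $B(p,\delta)$ if $\delta>0$ and is $\infty$ otherwise. For a random variable $Y$ with values in $[0,1]$, define the mean
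\[
 M_{p,\delta}(Y)=\beta_{p,\delta}^{-1}\bigl(\E\,\beta_{p,\delta}(Y)\bigr).
\]

\begin{theorem}[Bernoulli mixtures]\label{thm:main}
The comparison $D\le C\le P$ holds if and only if
\begin{equation}\label{eq:main}
 \E\,\pi_{(Y_1,\dots,Y_m)}(\cA)\le\pi_{\bar y}(\cA),\qquad\bar y_i=M_{p_i,\delta_i}(Y_i),
\end{equation}
for every increasing $\cA$ and all $\mathcal F_i$-measurable $Y_i$ with values in $[0,1]$.
\end{theorem}

The numbers $\delta_i$ may have mixed signs. Section~6 shows that the two halves of \eqref{eq:cdp} are limiting cases of \eqref{eq:main}, for two particular sets $\cA$.

When $\delta>0$, let $\psi_{p,\delta}(q)=\beta_{p,\delta}^{-1}(B(p,\delta)q)$ be the quantile function of the beta distribution. Since $\beta_{p,\delta}(y)\ge y^p/p$ and $B(p,\delta)-\beta_{p,\delta}(y)\le(1-y)^\delta/\delta$, we have
\begin{equation}\label{eq:psi}
 \psi_{p,\delta}(q)\le\bigl(pB(p,\delta)q\bigr)^{1/p},\qquad
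 1-\psi_{p,\delta}(1-q)\ge\bigl(\delta B(p,\delta)q\bigr)^{1/\delta}.
\end{equation}

\begin{theorem}[Arbitrary events]\label{thm:events}
Assume that all $\delta_i>0$. Then $D\le C\le P$ holds if and only if, for all events $A_i\in\mathcal F_i$, the law $\nu$ of $(\one_{A_1},\dots,\one_{A_m})$ satisfies
\begin{equation}\label{eq:sandwich}
 \pi_{y^-}\preceq\nu\preceq\pi_{y^+},\qquad
 y_i^+=\psi_{p_i,\delta_i}(q_i),\quad y_i^-=1-\psi_{p_i,\delta_i}(1-q_i),
\end{equation}
where $q_i=\PP(A_i)$. These parameters obey
\begin{equation}\label{eq:additive}
 |y_i^\pm-q_i|\le\frac{p_i-\delta_i}{p_i+\delta_i}.
\end{equation}
\end{theorem}

With $p_i=1+\eta$ and $\delta_i=1-\eta$, the right side of \eqref{eq:additive} is $\eta$. The converse part of the proof uses only the exponents in \eqref{eq:psi}, so it also shows that these exponents are the correct ones. We do not claim that $\psi_{p,\delta}(q)$ is optimal for each fixed $q$. Domination for all finite subfamilies of a countable family gives a monotone coupling of the whole family, by Strassen's theorem and compactness. Our domination statements for events therefore apply to countable families as well.

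\begin{theorem}[Nonnegative correlations]\label{thm:monotone}\leavevmode
\begin{enumerate}
\item Assume $C\le P$. Let $W_i$ be a finite vector with entries in $H_i$, and suppose that entries of $W_i$ and $W_j$ are nonnegatively correlated for $i\ne j$. If each $Y_i\in[0,1]$ is a coordinatewise nondecreasing Borel function of $W_i$, then \eqref{eq:main} holds with $\bar y_i=(\E Y_i^{p_i})^{1/p_i}$.
\item Let $X$ be a centered Gaussian vector in $\R^m$ with unit variances and a covariance matrix $C$ with nonnegative entries. Let $X_1',\dots,X_m'$ be independent, with $\PP(X_i'>h)=\PP(G>h)^{1/p_i}$ for all $h\in\R$. Then $C\le P$ if and only if $X$ and $X'$ can be coupled so that $X_i\le X_i'$ for every $i$.
\end{enumerate}
\end{theorem}

For the continuous statement we use the setting of \cite{LH}, but allow an infinite-dimensional source. Let $\mu$ be a nonzero finite measure on a standard Borel space $\Omega$. Let $Z$ be an isonormal Gaussian process on a separable Hilbert space $\mathcal G$, and let $B_s:\mathcal G\to\R^k$ be a measurable family with $B_sB_s^*=I_k$. Take a jointly measurable version of $X_s=B_sZ$. On $L^2(\mu;\R^k)$ let $C=AA^*$, where $(Az)(s)=B_sz$, and let $P$ be multiplication by a measurable function $p$ that lies between two positive constants. Set
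\[
 d\theta=p^{-1}d\mu,\qquad E_1(x)=\int_x^\infty\frac{e^{-u}}u\,du,
\]
with $E_1(0)=\infty$ and $E_1^{-1}(\infty)=0$.

A Cox process is a Poisson process conditionally on a random intensity. One finite point process \emph{dominates} another if it gives at least as much probability to every measurable set of configurations that is closed under adding points.

\begin{theorem}[Continuous parameter]\label{thm:cox}
The comparison $P\ge C$ holds if and only if the following is true for every jointly measurable family $\lambda_s:\R^k\to[0,\infty)$ with $\int\E\lambda_s(X_s)\,d\theta<\infty$. The Cox process with intensity $\lambda_s(X_s)\,d\theta(s)$ dominates the Poisson process with intensity $\bar\lambda_s\,d\theta(s)$, where
\begin{equation}\label{eq:E1}
 \bar\lambda_s=E_1^{-1}\bigl(\E\,E_1(\lambda_s(X_s))\bigr).
\end{equation}
If $P\ge C$, all coordinates of the process are nonnegatively correlated, and all $\lambda_s$ are coordinatewise nondecreasing, then one may take $\bar\lambda_s=-\log\E e^{-\lambda_s(X_s)}$ instead.
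\end{theorem}

\section{Pivotal sets}

Fix an increasing set $\cA$ and write $F(y)=\pi_y(\cA)$. This polynomial is affine and nondecreasing in each variable on $[0,1]^m$. Its derivatives are denoted by $F_i$ and $F_{ij}$, so that $F_{ii}=0$. Let $\Piv(\omega)$ be the set of indices $i$ such that flipping $\omega_i$ changes $\one_\cA(\omega)$. The first lemma is the Margulis--Russo formula \cite{Russo}, together with its elementary second-order version.

\begin{lemma}\label{lem:russo}
Let $y\in(0,1)^m$ and $\omega\sim\pi_y$. Then
\begin{equation}\label{eq:russo1}
 \PP(\omega\in\cA,\ i\in\Piv)=y_iF_i,\qquad\PP(\omega\notin\cA,\ i\in\Piv)=(1-y_i)F_i,
\end{equation}
and, for $i\ne j$,
\begin{equation}\label{eq:russo2}
 F_{ij}=\frac{\PP(\omega\in\cA,\ i,j\in\Piv)}{y_iy_j}-\frac{\PP(\omega\notin\cA,\ i,j\in\Piv)}{(1-y_i)(1-y_j)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $F_i=\PP(i\in\Piv)$. This event is independent of $\omega_i$, and on it $\one_\cA(\omega)=\omega_i$. This gives \eqref{eq:russo1}.

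Now condition on all coordinates except $\omega_i$ and $\omega_j$. The restriction $g$ of $\one_\cA$ is one of the six functions
\[
 0,\quad1,\quad\omega_i,\quad\omega_j,\quad\min(\omega_i,\omega_j),\quad\max(\omega_i,\omega_j).
\]
The mixed difference $g(1,1)-g(1,0)-g(0,1)+g(0,0)$ has expectation $F_{ij}$. It equals $1$ for the minimum, $-1$ for the maximum, and $0$ otherwise. Both indices are pivotal in exactly two situations. Either $g$ is the minimum and $(\omega_i,\omega_j)=(1,1)$, so that $\omega\in\cA$, or $g$ is the maximum and $(\omega_i,\omega_j)=(0,0)$, so that $\omega\notin\cA$. Formula \eqref{eq:russo2} follows.
\end{proof}

\begin{lemma}[Hessian estimate]\label{lem:hessian}
Let $v_1,\dots,v_m$ be vectors in a Euclidean space such that
\begin{equation}\label{eq:vectors}
 \sum_i\delta_ia_i^2|v_i|^2\le\Bigl|\sum_ia_iv_i\Bigr|^2\le\sum_ip_ia_i^2|v_i|^2\qquad\text{for all }a\in[0,\infty)^m.
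\end{equation}
Then, at every $y\in(0,1)^m$,
\begin{equation}\label{eq:hessian}
 \sum_{i\ne j}F_{ij}\langle v_i,v_j\rangle\le\sum_i\left(\frac{p_i-1}{y_i}+\frac{1-\delta_i}{1-y_i}\right)F_i\,|v_i|^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:russo2}, the left side of \eqref{eq:hessian} equals
\begin{align*}
 &\E\biggl[\one_{\cA}\biggl(\Bigl|\sum_{i\in\Piv}\frac{v_i}{y_i}\Bigr|^2-\sum_{i\in\Piv}\frac{|v_i|^2}{y_i^2}\biggr)\biggr]\\
 &\qquad+\E\biggl[\one_{\cA^c}\biggl(\sum_{i\in\Piv}\frac{|v_i|^2}{(1-y_i)^2}-\Bigl|\sum_{i\in\Piv}\frac{v_i}{1-y_i}\Bigr|^2\biggr)\biggr].
\end{align*}
For each $\omega$, apply the upper bound of \eqref{eq:vectors} in the first line and the lower bound in the second. The sum is then at most
\[
 \sum_i\frac{(p_i-1)|v_i|^2}{y_i^2}\,\PP(\omega\in\cA,\ i\in\Piv)
 +\sum_i\frac{(1-\delta_i)|v_i|^2}{(1-y_i)^2}\,\PP(\omega\notin\cA,\ i\in\Piv).
\]
By \eqref{eq:russo1}, this is the right side of \eqref{eq:hessian}.
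\end{proof}

\section{Bounded parameters and the Gaussian semigroup}\label{sec:semigroup}

Assume \eqref{eq:riesz}. In this section the spaces $H_i$ are finite-dimensional and $\varepsilon\le Y_i\le1-\varepsilon$ for some $\varepsilon>0$. Choose an orthonormal basis of $H_1+\dots+H_m$. It identifies the Gaussian variables with linear forms on $(\R^n,\gamma_n)$, where $\gamma_n$ is the standard Gaussian measure. Each $H_i$ becomes a subspace $V_i\subset\R^n$, variance becomes squared length, and $Y_i$ becomes a function of the orthogonal projection onto $V_i$.

Consider the semigroup
\[
 \mathcal Q_th(z)=\int h\bigl(e^{-t}z+\sqrt{1-e^{-2t}}\,w\bigr)\,d\gamma_n(w),
\]
whose generator is $L=\Delta-z\cdot\nabla$. With $\beta_i=\beta_{p_i,\delta_i}$, put
\[
 u_i(t,z)=\beta_i^{-1}\bigl(\mathcal Q_t[\beta_i(Y_i)](z)\bigr),\qquad
 \Phi(t)=\int F\bigl(u_1(t,z),\dots,u_m(t,z)\bigr)\,d\gamma_n(z).
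\]
The functions $u_i$ take values in $[\varepsilon,1-\varepsilon]$. For $t$ in a compact subinterval of $(0,\infty)$, their first two spatial derivatives are bounded. This justifies the differentiation and integration by parts below. The chain rule gives
\begin{equation}\label{eq:flow}
 \partial_tu_i=Lu_i+\frac{\beta_i''}{\beta_i'}(u_i)\,|\nabla u_i|^2,\qquad
 \frac{\beta_i''}{\beta_i'}(y)=\frac{p_i-1}y+\frac{1-\delta_i}{1-y}.
\end{equation}
Since $\int F_i(u)Lu_i\,d\gamma_n=-\sum_{j\ne i}\int F_{ij}(u)\langle\nabla u_i,\nabla u_j\rangle\,d\gamma_n$, we obtain
\begin{equation}\label{eq:dissipation}
 \Phi'(t)=\int\biggl(\sum_i\frac{\beta_i''}{\beta_i'}(u_i)F_i(u)|\nabla u_i|^2-\sum_{i\ne j}F_{ij}(u)\langle\nabla u_i,\nabla u_j\rangle\biggr)d\gamma_n.
\end{equation}
Each $u_i$ depends only on the projection onto $V_i$, so $\nabla u_i\in V_i$. By \eqref{eq:riesz}, the vectors $v_i=\nabla u_i(t,z)$ satisfy \eqref{eq:vectors}. Lemma~\ref{lem:hessian} therefore shows that $\Phi'\ge0$.

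As $t\downarrow0$, $u_i$ tends to $Y_i$ in $L^1(\gamma_n)$. As $t\to\infty$, it tends to $\bar y_i$ in the same sense. Hence $\E F(Y)\le F(\bar y)$, which is \eqref{eq:main}.

\section{Passage to general functions}\label{sec:general}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:main}]
First keep $\varepsilon\le Y_i\le1-\varepsilon$ and let the $H_i$ be arbitrary. Each $Y_i$ is measurable with respect to a sequence of elements of $H_i$. Its conditional expectations given the first $N$ of them converge to $Y_i$ almost surely and stay in $[\varepsilon,1-\varepsilon]$. Condition \eqref{eq:riesz} passes to subspaces, so Section~\ref{sec:semigroup} applies to these conditional expectations. Bounded convergence gives \eqref{eq:main}.

For general $Y_i$, put $Y_i^\varepsilon=\min\{\max\{Y_i,\varepsilon\},1-\varepsilon\}$. Then $\E F(Y^\varepsilon)\to\E F(Y)$ as $\varepsilon\downarrow0$. Moreover $\beta_i(Y_i^\varepsilon)\le\beta_i(Y_i)+\beta_i(\varepsilon)$, whence
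\[
 \limsup_{\varepsilon\downarrow0}M_{p_i,\delta_i}(Y_i^\varepsilon)\le\bar y_i .
\]
This includes the case $\E\beta_i(Y_i)=\infty$, in which $\bar y_i=1$. Continuity and monotonicity of $F$ complete the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sandwich} and \eqref{eq:additive}]
Assume $D\le C\le P$ with $\delta_i>0$. For $Y_i=\one_{A_i}$, the left side of \eqref{eq:main} is $\nu(\cA)$, and $\bar y_i=y_i^+$. Thus $\nu\preceq\pi_{y^+}$. Applying this to the complements of the $A_i$ gives $\pi_{y^-}\preceq\nu$.

For \eqref{eq:additive}, omit the index and let $J=\beta_{p,\delta}/B(p,\delta)$. Since $\delta\le1\le p$, the function $y-J(y)$ is concave, and it vanishes at $0$ and $1$. It is therefore nonnegative, and its maximum is at most twice its integral. The beta distribution has mean $p/(p+\delta)$, so this integral is $p/(p+\delta)-1/2$. Evaluating at $y=\psi_{p,\delta}(q)$ gives
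\[
 0\le\psi_{p,\delta}(q)-q\le\frac{p-\delta}{p+\delta}.
\]
Use this with $q_i$ and with $1-q_i$.
\end{proof}

\begin{corollary}[Thinning]\label{cor:thin}
Assume only $C\le P$, and let $A_i\in\mathcal F_i$ and $0<\tau<1$. Discard each occurring event independently with probability $\tau$. The remaining events are dominated by independent events of probabilities
\[
 \min\Bigl\{1,\ \bigl(p_i\,\PP(A_i)\log(1/\tau)\bigr)^{1/p_i}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The lower comparison always holds with $\delta_i=0$. Take $Y_i=(1-\tau)\one_{A_i}$ in \eqref{eq:main} and use $y^p/p\le\beta_{p,0}(y)\le-\log(1-y)$.
\end{proof}

\section{Necessity and the H\"older inequalities}\label{sec:necessity}

We use two properties of a mean $g^{-1}(\E g(Y))$, where $Y$ takes values in a compact interval and $g$ is continuous and strictly monotone there. The mean does not change when $g$ is composed with an invertible affine map. If $g_N\to g$ uniformly, the corresponding means $M_N$ and $M$ satisfy $|g(M_N)-g(M)|\le2\|g_N-g\|_\infty$. Hence $M_N\to M$, uniformly in $Y$.

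\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $f_i$ be $\mathcal F_i$-measurable and bounded between positive constants. As $\varepsilon\downarrow0$, locally uniformly in $x>0$,
\[
 \varepsilon^{-p}\beta_{p,\delta}(\varepsilon x)\to\frac{x^p}p,\qquad
 \varepsilon^{-\delta}\bigl(\beta_{p,\delta}(1-\varepsilon)-\beta_{p,\delta}(1-\varepsilon x)\bigr)\to\int_1^xs^{\delta-1}\,ds.
\]
Apply \eqref{eq:main} to $\cA=\{(1,\dots,1)\}$ with $Y_i=\varepsilon f_i$, and then to $\cA=\{\omega\ne0\}$ with $Y_i=1-\varepsilon f_i$. In the second case subtract both sides from $1$. Dividing by $\varepsilon^m$ and letting $\varepsilon\downarrow0$ gives
\[
 \prod_i(\E f_i^{\delta_i})^{1/\delta_i}\le\E\prod_if_i\le\prod_i(\E f_i^{p_i})^{1/p_i},
\]
with the geometric mean when $\delta_i=0$. This is \eqref{eq:cdp}. By truncation and dominated convergence it extends to $f_i=e^{\xi_i}$ with $\xi_i\in H_i$. Taking logarithms then yields \eqref{eq:riesz}.
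\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:events}]
Choose $\xi_i\in H_i$ of unit variance, with covariance matrix $R$. Regard $D$ and $P$ as diagonal $m\times m$ matrices. It suffices to prove $D\le R\le P$. For $v\in\R^m$ and $t\to\infty$, the events $A_i=\{|\xi_i-tv_i|\le1\}$ have probabilities $\exp(-t^2v_i^2/2+O(t))$. Fix $a\in\R^m\setminus\{0\}$.

First take $v=Ra$. The Cameron--Martin formula, the symmetry of the cube, and Jensen's inequality give
\[
 \PP\Bigl(\bigcap_iA_i\Bigr)\ge e^{-t^2\langle Ra,a\rangle/2}\,\PP\bigl(\max_i|\xi_i|\le1\bigr).
\]
By \eqref{eq:sandwich} and \eqref{eq:psi}, the left side is at most $\exp(-t^2\langle P^{-1}v,v\rangle/2+O(t))$. Hence $\langle P^{-1}Ra,Ra\rangle\le\langle Ra,a\rangle$. The Cauchy--Schwarz inequality gives $\langle Ra,a\rangle^2\le\langle P^{-1}Ra,Ra\rangle\langle Pa,a\rangle$, so $\langle Ra,a\rangle\le\langle Pa,a\rangle$.

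Next take $v=Da$. Now \eqref{eq:sandwich} and \eqref{eq:psi} give
\[
 \PP\Bigl(\bigcap_iA_i\Bigr)\ge\exp\bigl(-t^2\langle Da,a\rangle/2+O(t)\bigr).
\]
On this intersection, $\langle a,\xi\rangle\ge t\langle Da,a\rangle-\sum_i|a_i|$. The Gaussian tail bound forces $\langle Ra,a\rangle>0$ and $\langle Da,a\rangle^2/\langle Ra,a\rangle\le\langle Da,a\rangle$. Thus $D\le R$.
\end{proof}

\section{Nonnegative correlations}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}(1)]
Replace $H_i$ by the span of the entries of $W_i$. The truncation in Section~\ref{sec:general} preserves monotonicity, so we may work in the setting of Section~\ref{sec:semigroup}. We take $\delta_i=1$, for which $M_{p_i,1}(Y_i)=(\E Y_i^{p_i})^{1/p_i}$.

Let $\Gamma_i\subset\R^n$ be the convex cone generated by the vectors that represent the entries of $W_i$. The function $u_i(t,\cdot)$ is nondecreasing in every direction of the dual cone of $\Gamma_i$. Hence $\nabla u_i\in\Gamma_i$, and the hypothesis gives $\langle\nabla u_i,\nabla u_j\rangle\ge0$. Since \eqref{eq:vectors} involves only nonnegative coefficients, its lower bound holds with $\delta_i=1$. Its upper bound follows from $C\le P$. Thus \eqref{eq:dissipation} is again nonnegative.
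\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}(2)]
Assume $C\le P$ and write $X_i=\langle w_i,z\rangle$ on $(\R^n,\gamma_n)$. Fix levels $h_1<\dots<h_r$ and an increasing set $\mathcal B\subset\{0,\dots,r\}^m$. Let $\Psi(y)=\PP(N\in\mathcal B)$, where the $N_i$ are independent, $\PP(N_i\ge l)=y_{il}$, and $y_{i0}=1$. Let $l_i^*$ be the least value of the $i$th coordinate that puts $N$ in $\mathcal B$ when the other coordinates are kept, with $l_i^*=\infty$ if there is none. Then $\Psi$ is affine in each row $(y_{il})_l$, and $\Psi_{il}:=\partial\Psi/\partial y_{il}=\PP(l_i^*=l)$.

For $t>0$ and $1\le l\le r$, set
\[
 y_{il}(t,z)=\bigl(\mathcal Q_t\one_{\{X_i>h_l\}}(z)\bigr)^{1/p_i},\qquad x_{il}=y_{il}/y_{i,l-1}\in(0,1).
\]
The function $y_{il}$ is a power of a Gaussian tail evaluated at an affine function of $z$. Its first two spatial derivatives and $|\nabla y_{il}|^2/y_{il}$ are therefore bounded, locally uniformly in $t$. As in \eqref{eq:dissipation},
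\begin{equation}\label{eq:levels}
 \frac d{dt}\int\Psi(y)\,d\gamma_n=\int\biggl(\sum_{i,l}(p_i-1)\Psi_{il}\frac{|\nabla y_{il}|^2}{y_{il}}-\Sigma\biggr)d\gamma_n,
\end{equation}
where
\[
 \Sigma=\sum_{i\ne j}\sum_{l,l'}\frac{\partial^2\Psi}{\partial y_{il}\,\partial y_{jl'}}\langle\nabla y_{il},\nabla y_{jl'}\rangle.
\]

Only derivatives in different rows occur in $\Sigma$, so it has the same form in the variables $x_{il}$. Realize $N_i$ as the length of the initial run of ones in independent Bernoulli variables with parameters $x_{i1},\dots,x_{ir}$. Lemma~\ref{lem:russo} then applies in these variables.

Log-concavity of the Gaussian tail shows that $\nabla x_{il}$ is a nonnegative multiple of $w_i$. The second term of \eqref{eq:russo2} thus contributes a nonpositive amount to $\Sigma$. On $\{N\in\mathcal B\}$, the pivotal indices in row $i$ are exactly $1,\dots,l_i^*$, and
\[
 \sum_{l\le l_i^*}\frac{\nabla x_{il}}{x_{il}}=\nabla\log y_{i,l_i^*}.
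\]
This vector is a multiple of $w_i$. Using $C\le P$ and $\PP(N\in\mathcal B,\ l_i^*=l)=y_{il}\Psi_{il}$, we find
\[
 \Sigma\le\E\Bigl[\one_{\{N\in\mathcal B\}}\sum_{i\ne j}\bigl\langle\nabla\log y_{i,l_i^*},\nabla\log y_{j,l_j^*}\bigr\rangle\Bigr]
 \le\sum_{i,l}(p_i-1)\,y_{il}\Psi_{il}\,|\nabla\log y_{il}|^2.
\]
Hence \eqref{eq:levels} is nonnegative. The limits $t\downarrow0$ and $t\to\infty$ show that the vector $(\#\{l:X_i>h_l\})_i$ is dominated by the corresponding vector for $X'$. Refining and widening the grid gives $\E\varphi(X)\le\E\varphi(X')$ for every bounded continuous nondecreasing $\varphi$. Strassen's theorem supplies the coupling.

Conversely, suppose that the coupling exists. For $a\in[0,\infty)^m$ the vector $v=Ca$ is nonnegative, and
\[
 \PP\bigl(|X_i-tv_i|\le1\text{ for all }i\bigr)\le\prod_i\PP(G\ge tv_i-1)^{1/p_i}=\exp\bigl(-t^2\langle P^{-1}v,v\rangle/2+O(t)\bigr).
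\]
The argument of Section~\ref{sec:necessity} gives $\langle Ca,a\rangle\le\langle Pa,a\rangle$. Since $C$ has nonnegative entries, this extends to all $a\in\R^m$.
\end{proof}

\section{Continuous parameter spaces}

Put $Q_s=B_s^*B_s$ and $\Theta=\theta(\Omega)$. The operator $P^{-1/2}A$ and its adjoint have the same norm. As in \cite{LH}, it follows that $P\ge C$ is equivalent to
\[
 K:=\int_\Omega Q_s\,d\theta(s)\le I.
\]
We need two standard bounds in total variation. Poisson processes with finite intensities $\sigma$ and $\sigma'$ are at distance at most $|\sigma-\sigma'|(\Omega)$. Suppose next that each of $N$ independent trials produces at most one point, according to the subprobability measure $\sigma/N$. The resulting process is at distance at most $\sigma(\Omega)^2/N$ from the Poisson process with intensity $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
Assume $K\le I$, and suppose first that $0<a\le\lambda_s\le b$. Fix $\kappa>1$. Let $s_1,\dots,s_N$ be independent points with law $\theta/\Theta$, independent of $Z$. Put $c=\Theta/(\kappa N)$, with $N$ so large that $c\le1/2$ and $cb<1$. Each $Q_s$ is a projection of rank $k$, so
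\[
 \E\Bigl\|c\sum_iQ_{s_i}-\kappa^{-1}K\Bigr\|_{\mathrm{HS}}^2\le Nc^2k\longrightarrow0.
\]
Therefore $c\sum_iQ_{s_i}\le I$ with probability tending to one. For such a sample, the spaces $H_i$ spanned by the coordinates of $X_{s_i}$ satisfy \eqref{eq:riesz} with $p_i=1/c$ and $\delta_i=0$. Indeed, the squared norm of the summation map $\bigoplus_iH_i\to\sum_iH_i$ is $\|\sum_iQ_{s_i}\|$.

Let $\mathcal U$ be a measurable set of configurations closed under adding points. For $\omega\in\{0,1\}^N$, form the configuration consisting of the points $s_i$ with $\omega_i=0$, counted with multiplicity. The set of $\omega$ for which it lies outside $\mathcal U$ is increasing. Apply \eqref{eq:main}, conditionally on the sample, with $Y_i=1-c\lambda_{s_i}(X_{s_i})$. After averaging over the sample, we obtain
\begin{equation}\label{eq:binomial}
 \PP(\Pi_N\in\mathcal U)\ge\PP(\bar\Pi_N\in\mathcal U)-o(1).
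\end{equation}
Here $\Pi_N$ retains $s_i$ with probability $c\lambda_{s_i}(X_{s_i})$, and $\bar\Pi_N$ retains it with probability $c\lambda^{(c)}_{s_i}$, where
\[
 \lambda_s^{(c)}=e_c^{-1}\bigl(\E\,e_c(\lambda_s(X_s))\bigr),\qquad
 e_c(x)=\beta_{1/c,0}(1-cx)=\int_x^{1/c}(1-cu)^{1/c-1}\,\frac{du}u.
\]
The last integrand is at most $e^{-u/2}/u$, so $e_c\to E_1$ uniformly on $[a,b]$. Hence $\lambda_s^{(c)}\to\bar\lambda_s$ uniformly in $s$. Apply the two total variation bounds, conditioning on $Z$ in the case of $\Pi_N$. As $N\to\infty$, \eqref{eq:binomial} gives the asserted domination with both intensities divided by $\kappa$. Now let $\kappa\downarrow1$.

For general $\lambda_s$, use $\min\{\lambda_s,b\}+a$, and let first $a\downarrow0$ and then $b\uparrow\infty$. The random intensities converge in $L^1(\theta\otimes\PP)$. Their means \eqref{eq:E1} converge to $\bar\lambda_s$, by monotone convergence in $a$ and the bounds
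\[
 E_1(x)\le E_1(\min\{x,b\})\le E_1(x)+E_1(b).
\]
Since $E_1$ is convex and decreasing, these means are at most $\E\lambda_s(X_s)+a$. They therefore converge in $L^1(\theta)$. Both point processes converge in total variation, and domination is preserved.

Under the additional monotonicity hypotheses, $Y_i$ is a nondecreasing function of $-X_{s_i}$. Theorem~\ref{thm:monotone}(1) then allows us to replace $e_c(x)$ by $(1-cx)^{1/c}$. The same proof applies with $e^{-x}$ in place of $E_1(x)$.

For the converse, let $\phi_s$ be a uniformly bounded, jointly measurable family, and take $\lambda_s=T-\phi_s$ with $T$ large. Comparing the probabilities of the empty configuration gives
\[
 \E\exp\int\phi_s(X_s)\,d\theta\le\exp\int(T-\bar\lambda_s)\,d\theta.
\]
As $T\to\infty$, $E_1(T-x)/E_1(T)\to e^x$ locally uniformly. Consequently
\[
 \E\exp\int\phi_s(X_s)\,d\theta\le\exp\int\log\E e^{\phi_s(X_s)}\,d\theta,
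\]
which is the continuous forward H\"older inequality. Apply it to truncations of $\phi_s(x)=p(s)\langle h(s),x\rangle$, with $h$ bounded and measurable. Fatou's lemma on the left and dominated convergence on the right give $\langle Ch,h\rangle\le\langle Ph,h\rangle$. Bounded $h$ are dense, so $P\ge C$.
\end{proof}

\section{Applications and examples}

We begin with functions of independent variables. Finner's inequality \cite{Finner} bounds the probability of an intersection of such events, and \cite{GLSS} gives tail bounds for the number that occur. The next statement covers all increasing properties. Unlike \cite{LSS}, it places no bound on the number of events that share a variable with a given one.

\begin{corollary}\label{cor:finner}
Let $(U_v)$ be finitely many independent real random variables. Let $A_i$ depend only on the variables indexed by a nonempty set $S_i$, and suppose that $\sum_{i:\,v\in S_i}1/p_i\le1$ for every $v$. If each $A_i$ is increasing in the $U_v$, then the $A_i$ are dominated by independent events of probabilities $\PP(A_i)^{1/p_i}$. For arbitrary $A_i$, the conclusion of Corollary~\ref{cor:thin} holds.
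\end{corollary}

\begin{proof}
Write $U_v$ as a nondecreasing function of $Z_v$, where the $Z_v$ are independent standard normal variables. Let $H_i$ be spanned by $\{Z_v:v\in S_i\}$. The Cauchy--Schwarz inequality, applied to the coefficient of each $Z_v$, gives $C\le P$. Use Theorem~\ref{thm:monotone}(1) and Corollary~\ref{cor:thin}.
\end{proof}

If each variable is used at most $k$ times, increasing events of probability $q$ are thus dominated by independent events of probability $q^{1/k}$. Taking $k$ copies of one event shows that this value is optimal.

\begin{corollary}\label{cor:lattice}
Let $(X_x)_{x\in\Z^d}$ be a centered stationary Gaussian field with spectral density $S$. Let $A_i$ be an arbitrary event determined by the field on a nonempty set $\Lambda_i\subset\Z^d$, finite or infinite.
\begin{enumerate}
\item If $0<a\le S\le b$ and the $\Lambda_i$ are disjoint, then \eqref{eq:sandwich} holds with $p_i=b/a$ and $\delta_i=a/b$.
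\item Suppose that $S$ is continuous and positive. For every $\eta>0$ there is $R=R(S,\eta)$ with the following property. If the $\Lambda_i$ are at mutual $\ell^\infty$-distance at least $R$, then the $A_i$ lie stochastically between two independent families whose probabilities differ from $\PP(A_i)$ by at most $\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $aS_0\le S\le bS_0$, where $S_0$ is a positive trigonometric polynomial with frequencies in $\{|x|_\infty<R\}$. Trigonometric polynomials with frequencies in sets at distance at least $R$ are orthogonal in $L^2(S_0)$. Comparing the norms of $L^2(S)$ and $L^2(S_0)$ gives \eqref{eq:riesz} with $p_i=b/a$ and $\delta_i=a/b$. For (1), take $S_0=1$ and $R=1$. For (2), take a Fej\'er mean of $S$, so that $b/a$ is close to $1$, and use \eqref{eq:additive}.
\end{proof}

\begin{corollary}\label{cor:stationary-cox}
Let $(X_s)_{s\in\R^d}$ be a jointly measurable, centered stationary Gaussian field with unit variance and continuous covariance $\int e^{i\xi\cdot s}\,d\rho(\xi)$. Let $f:\R\to[0,\infty)$ be Borel, with $\E f(G)<\infty$ and $\E|\log f(G)|<\infty$.

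If $d\rho=(2\pi)^{-d}S\,d\xi$ with $S\le p$ for a constant $p$, then on every bounded Borel set the Cox process with intensity $f(X_s)\,ds$ dominates the Poisson process of rate
\[
 p^{-1}E_1^{-1}\bigl(\E\,E_1(pf(G))\bigr)>0.
\]
Conversely, if $f$ is bounded and tends to zero at $\pm\infty$, and $\rho$ has no bounded density, then no positive rate has this property.
\end{corollary}

\begin{proof}
Plancherel's theorem gives $C\le p$ on every bounded set. Apply Theorem~\ref{thm:cox} with $\lambda_s=pf$. The rate is positive because $E_1(x)\le\log(1+1/x)$.

For the converse, suppose that rate $\alpha$ is dominated. For every $T>0$ there is a cube $Q$, of side $\ell$ say, with $\rho(Q)\ge T\ell^d$. The function $g(s)=\rho(Q)^{-1}\int_Qe^{i\xi\cdot s}\,d\rho(\xi)$ satisfies $|g|\ge\cos(1/2)$ on the box $\{|s|_\infty\le1/(d\ell)\}$. Hence its real or its imaginary part, denoted by $g_0$, has modulus at least $1/2$ on a Borel subset $\Lambda$ of the box with $|\Lambda|\ge\frac12(2/(d\ell))^d$.

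By the spectral representation, $g_0(s)=\E X_s\zeta$ for a variable $\zeta$ in the Gaussian space of the field with $\Var\zeta\le1/\rho(Q)$. Shift the field by $tg_0$. The Cameron--Martin formula and Jensen's inequality give
\[
 -\alpha|\Lambda|\ge\log\E\exp\Bigl(-\int_\Lambda f(X_s)\,ds\Bigr)\ge-\frac{t^2}{2\rho(Q)}-|\Lambda|\sup_{|u|\ge t/2}\E f(G+u).
\]
Thus $\alpha\le(d/2)^dt^2/T+\sup_{|u|\ge t/2}\E f(G+u)$. Letting $T\to\infty$ and then $t\to\infty$ gives $\alpha=0$.
\end{proof}

The first part with $f(x)=e^x$ is the statement about log-Gaussian Cox processes made in Section~1. Three examples clarify the hypotheses.

\begin{example}[Conditional probabilities are not controlled]\label{ex:conditional}
Let $X_1,\dots,X_N$ and $G$ be independent standard normal variables, let $0<\eta<1$, and put
\[
 X_0=\frac\eta{\sqrt N}\sum_{i=1}^NX_i+\sqrt{1-\eta^2}\,G.
\]
Then $\|C-I\|=\eta$. By Theorem~\ref{thm:events}, the events $\{X_i>0\}$ are dominated by independent events of probability at most $1/2+\eta$. However, $\PP(X_0>0\mid X_1,\dots,X_N>0)\to1$ as $N\to\infty$.
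\end{example}

\begin{example}[The lower comparison is needed]\label{ex:lower}
Let $A_1,\dots,A_N$ be events of probability $\varepsilon\in(0,1)$, determined by independent normal variables $Z_1,\dots,Z_N$. Let $A_0$ be the event that none of them occurs, and let $H_0$ be spanned by all the $Z_i$. Then $C\le P$ with every $p_i=2$, and $\PP(A_0)\le\varepsilon$ for large $N$. At least one event always occurs. Hence no product measure with all parameters below $1$ dominates this family.
\end{example}

\begin{example}[The logarithmic singularity of $E_1$]
Let $\theta$ be Lebesgue measure on $[0,1]$ and let $X_s=G$ for all $s$, so that $K=I$. Put $\lambda_s(x)=\varepsilon e^{\operatorname{sgn}x}$ for $s\le1/2$ and $\lambda_s(x)=\varepsilon e^{-\operatorname{sgn}x}$ for $s>1/2$. The Cox process meets both halves with probability $\varepsilon^2/4+O(\varepsilon^3)$. The Poisson process given by \eqref{eq:E1} has the same leading term. The mean $-\log\E e^{-\lambda_s(G)}$ from H\"older's inequality would give the larger leading term $(\varepsilon\cosh1)^2/4$. That mean therefore cannot replace \eqref{eq:E1} for general intensities.
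\end{example}

\end{document}
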